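# Local polynomials in the distance and the Lévy Laplacian for Gaussian functional data with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial in the distance to a curve $x$, fitted locally to scalar responses, has been proposed as an estimator of a regression operator $r$ and of its Fréchet derivatives. This article determines what its coefficients estimate when the curves are Gaussian with eigenvalues of order $l^{-a}$, the errors have short or long memory, and the bandwidth is not too small. For smooth operators whose iterated Lévy Laplacians exist, with a prescribed rate, the fitted derivatives at almost every curve converge to those of the formal series $\exp\{-\tfrac{a-1}{2(a+1)}t^2\Delta_L\}r(x)$ at $t=0$. This holds up to order $a/(a-1)$ and, for more regular gradients, below order $2+1/(a-1)$. Both limits on the order are sharp. For Brownian curves, the first fitted derivative tends to zero and the second to $-\Delta_Lr(x)/3$.

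*Keywords:* Derivative estimation, Gaussian functional data, Lévy Laplacian, Local polynomial estimation, Short and long memory errors, Spherical means.

## 1. Introduction

Many nonparametric methods for functional data see the explanatory curves only through their distances to the curve of interest [10]. Benhenni, Hajj Hassan and Su [1] extended the kernel estimator by fitting a polynomial in this distance. They interpreted its derivatives at zero as estimators of the Fréchet derivatives $D^jr(x)$, through a Taylor formula in powers of $d(x,y)$. However, $D^jr(x)$ is a multilinear form, and such a scalar formula already fails for a nonzero linear operator, whose increments in the directions $v$ and $-v$ have opposite signs. The fitted derivatives are nevertheless well-defined statistics. We ask whether they converge, and to what.

In finite dimension, the answer comes from the expansion of spherical means in even powers of the radius, which goes back to Pizzetti. Its coefficients involve the ordinary Laplacian and the design density. This expansion underlies the multiscale nearest neighbor method [16] and local radial regression [3]. Its failure near irregular boundaries is studied in [4].

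In infinite dimension, Ferraty, Mas and Vieu [8] expressed the bias of the kernel estimator through the first derivative at zero of the spherical mean $t\mapsto\mathrm E\{r(X)\mid d(X,x)=t\}$, whose existence they assumed. Lower bounds for estimating $r(x)$ are given in [14]. The derivative estimators of [9, 11] and the local polynomials of [2, 12] use coordinates or linear functionals of the curves. Graph Dirichlet energies for Gaussian data are considered in [18]. None of these works identifies the higher coefficients of a fit in the distance. Nor does the analysis of [1] apply to Gaussian curves: the distances within a small ball concentrate at its radius, so the limiting moment matrix inverted there has rank one.

Here we show that, for Gaussian curves and under the assumptions of Section 3, the fitted derivatives estimate powers of the Lévy Laplacian
$$\Delta_Lr(x)=\lim_{J\to\infty}\frac1J\sum_{l\le J}D^2r(x)[e_l,e_l].$$
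Gâteaux and Lévy defined means over a Hilbert sphere as limits over finite-dimensional sections. For regular functionals, these means are given by the heat flow $\exp(t^2\Delta_L/2)r(x)$; see [6, 7, 13]. We find that a Gaussian sample reproduces this flow at smooth curves. At curves drawn from the design law itself, it produces the flow *backward in time*, at speed $(a-1)/(a+1)$. We also find the exact order at which the correspondence stops. To our knowledge these results are new. The proofs combine the saddle point method for Gaussian small balls [5, 17] with Gaussian integration by parts [15].

Section 2 defines the model and the estimator, and Section 3 gives the assumptions and main results. Section 4 treats integral operators. Section 5 contains some comments, and the proofs are in the Appendix.

## 2. The regression model and the fitted derivatives

Let $H$ be a real Hilbert space with orthonormal basis $(e_l)_{l\ge1}$ and distance $d(x,y)=\|x-y\|$. We observe
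$$Y_i=r(X_i)+\varepsilon_i,\qquad i\in\{1,\dots,n\}.$$
The curves are independent copies of $X=\sum_l\sqrt{\lambda_l}\,\xi_le_l$, where the $\xi_l$ are independent standard normal variables. They may be put in any order, even one depending on the curves, before the errors are added.

The errors are centered, second order stationary and independent of the curves. Their autocovariance $\rho$ is either summable (short memory) or $O(|k|^{-\gamma})$ for some $\gamma>0$ (which allows long memory).

The kernel $K$ vanishes outside $[0,1]$ and satisfies $K(v)\asymp(1-v)^\omega$ on $[0,1)$ for some $\omega\ge0$. This covers the uniform and Epanechnikov kernels. Fix $p\ge0$, and let $\widehat\pi$ minimize
$$\sum_{i=1}^n[Y_i-\pi\{d(X_i,x)\}]^2K\{d(X_i,x)/h\}$$
over polynomials $\pi$ of degree at most $p$. The estimators of [1] are
$$\widehat r_j(x)=\widehat\pi^{(j)}(0),\qquad j\in\{0,\dots,p\}.$$

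Write $F(h)=\Pr\{d(X,x)\le h\}$. A bandwidth sequence $h=h_n$ is *admissible* if $h\to0$ and $h^qnF(h)\to\infty$ for every $q>0$.

## 3. Asymptotic performance

### 3.1. Notations and assumptions

The curve of interest is $x=x^0+\sqrt\tau\,X'$. Here $X'$ is an independent copy of $X$, $\tau\ge0$, and $x^0$ is a fixed element of the Cameron–Martin space, i.e., $\sum_l\langle x^0,e_l\rangle^2/\lambda_l<\infty$. Let $\mu$ be the law of $x$. The choice $x^0=0$, $\tau=1$ gives a typical curve of the design, and $\tau=0$ gives the smooth curve $x^0$. Convergence in probability always refers to the sample, with $x$ fixed.

**(H1)** The $\lambda_l$ are positive and nonincreasing, and $\lambda_l=c_0l^{-a}\{1+O(l^{-1/2})\}$ with $c_0>0$ and $a>1$.

Fix $\nu\in[0,a-1)$ and an integer $\ell\ge2+(2p+3)/(a-1)$, and set
$$\sigma=\frac{a+\nu}{a-1},\qquad \sigma^*=2+\frac1{a-1},\qquad \kappa=1-\frac{2a\tau}{a+\tau}.$$
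As $\nu$ varies, $\sigma$ ranges over $[a/(a-1),\sigma^*)$.

**(H2)** $\mathbb B$ is a separable Banach space, continuously embedded in $H$ and containing the $e_l$. For all finite sequences $c$, one has $\mathrm E\|\sum_lc_l\xi_le_l\|_{\mathbb B}\le C\|c\|_2$.

**(H3)** $r:\mathbb B\to\mathbb R$ is differentiable with $Dr(y)v=\langle\nabla r(y),v\rangle$. The map $\nabla r:\mathbb B\to H$ is $2\ell$ times continuously differentiable. It and these derivatives are bounded by $C(1+\|y\|_{\mathbb B})^C$.

One may always take $\mathbb B=H$ in (H2). A stronger norm is needed for the integral operators of Section 4. Let $\partial_l$ denote the derivative in the direction $e_l$.

**(H4)** $\sum_ll^\nu\int(\partial_lr)^2\,d\mu<\infty$.

**(H5)** For $\mu$-almost every $x$ and each integer $k$ with $1\le k\le\sigma/2$, there is a number $\Delta_L^kr(x)$ such that, as $J_*=\min_iJ_i\to\infty$,
$$\frac1{J_1\cdots J_k}\sum_{l_1\le J_1}\cdots\sum_{l_k\le J_k}\partial_{l_1}^2\cdots\partial_{l_k}^2r(x)=\Delta_L^kr(x)+o\big(J_*^{-(a-1)(\sigma/2-k)}\big).$$

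We put $\Delta_L^0r=r$. For $\nu=0$, (H4) follows from (H3). The exponent $(a-1)(\sigma/2-k)$ in (H5) is always smaller than $1/2$. For $a=2$ and $\nu=0$, (H5) asks only that the Lévy Laplacian exist.

Finally, for $j\in\{0,\dots,p\}$, let
$$q_j(y)=j!\prod_{0\le i\le p,\ i\ne j}\frac{y-i}{j-i}.$$

### 3.2. Asymptotic results

**Theorem 1.** *Assume (H1)–(H5). For $\mu$-almost every $x$, every admissible bandwidth sequence and every $j\in\{0,\dots,p\}$,*
$$\widehat r_j(x)=\sum_{0\le k\le\sigma/2}\frac{q_j(2k)}{k!}\Big(\frac\kappa2\Big)^k\Delta_L^kr(x)\,h^{2k-j}+o_P(h^{\sigma-j}).\tag{1}$$
*Moreover, $h=C(\log n)^{-(a-1)/2}$ is admissible when $C$ is large enough.*

The terms of this expansion depend neither on the kernel nor on the correlation of the errors.

**Corollary 1.** *Under the assumptions of Theorem 1, if $j\le\min(p,\sigma)$, then in probability*
$$\widehat r_j(x)\to r_j^\circ(x)=\begin{cases}\dfrac{(2k)!}{k!}\Big(\dfrac\kappa2\Big)^k\Delta_L^kr(x)&\text{if }j=2k,\\[2mm]0&\text{if }j\text{ is odd}.\end{cases}$$
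*If also $p\ge2\lfloor\sigma/2\rfloor$, then $\widehat r_j(x)-r^\circ_j(x)=o_P(h^{\sigma-j})$.*

The $r_j^\circ(x)$ are the derivatives at $t=0$ of the formal series $\exp(\kappa t^2\Delta_L/2)r(x)$. One has $\kappa=1$ at smooth curves and $\kappa=-(a-1)/(a+1)$ at typical curves.

**Corollary 2.** *Assume (H1)–(H3) with $a=2$ and $p\ge2$, suppose that $\Delta_Lr$ exists $\mu$-almost everywhere, and take admissible bandwidths. Then, for $\mu$-almost every $x$, in probability,*
$$\widehat r_1(x)\to0,\qquad \widehat r_2(x)\to\frac{2-3\tau}{2+\tau}\,\Delta_Lr(x).$$
*The second limit is $-\Delta_Lr(x)/3$ at typical curves and $+\Delta_Lr(x)$ at smooth curves.*

**Remark 1.** The change of sign can be seen on $r(y)=\|y\|^2$, for which
$$r(X)-r(x)=d^2(X,x)+2\langle x,X-x\rangle.$$
The neighbors of a rough curve $x$ do not reproduce its high frequencies, so the last term is negative on average. For $\tau=1$ it outweighs the first. For a general operator, the same effect appears as an Itô-type correction to the linear term of the Taylor expansion.

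The next result shows that neither $\sigma$ nor the ceiling $\sigma^*$ can be increased, whatever the degree $p$.

**Theorem 2.** *Assume (H1) and $\tau>0$, and take $\mathbb B=H$.*

*(i) For each $\nu\in[0,a-1)$ there is a continuous linear operator satisfying (H3)–(H5) with the following property at $\mu$-almost every $x$. For all $j\le p$, $c\in\mathbb R$ and $\sigma'>\sigma$, there is an admissible sequence along which*
$$h^{j-\sigma'}|\widehat r_j(x)-c|\to\infty\quad\text{in probability}.$$
*In particular, if $\sigma<j\le p$, then $|\widehat r_j(x)|\to\infty$ in probability along some admissible sequence.*

*(ii) The operator $r(y)=\|y\|^2$ satisfies (H3)–(H5) for every $\nu<a-1$, and it has the property in (i) with $\sigma^*$ in place of $\sigma$. For this operator, $\mu$-almost every $x$ and $j\le p$, the statistic $\widehat r_j(x)$ has a finite limit in probability along every admissible sequence if and only if $j<\sigma^*$.*

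## 4. Application to integral operators

Let $H=L^2[0,1]$ and
$$r(y)=\int_0^1g\{y(u)\}\,du,$$
where $g$ is smooth and all its derivatives of positive order are bounded. Both operators in the simulations of [1] have this form, with $g(v)=v$ and $g(v)=1/(1+v^2)$. We consider two designs.

a) $X$ is Brownian motion, so that $a=2$ and $e_l(u)=\sqrt2\sin\{(l-1/2)\pi u\}$.

b) $X$ is periodic and stationary. The basis is $1,\sqrt2\cos2\pi u,\sqrt2\sin2\pi u,\dots$, and (H1) holds for some $a>1$, with $\lambda_{2k}=\lambda_{2k+1}$.

**Corollary 3.** *Let $x^0=0$ and $\tau=1$. For both designs, (H1)–(H5) hold for every $\nu<a-1$, with $\Delta_L^kr(x)=\int_0^1g^{(2k)}\{x(u)\}\,du$. Hence, for almost every $x$, admissible bandwidths and $j\le p$ with $j<\sigma^*$, the statistic $\widehat r_j(x)$ converges in probability. The limit is zero for odd $j$, and*
$$\widehat r_{2k}(x)\to\frac{(2k)!}{k!}\Big\{-\frac{a-1}{2(a+1)}\Big\}^k\int_0^1g^{(2k)}\{x(u)\}\,du .$$

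Since $\sigma^*>2$, the second fitted derivative converges for every $a>1$. For Brownian curves, $p\ge2$ and any $\epsilon>0$, Corollary 1 gives
$$\widehat r_0(x)=r(x)+o_P(h^{3-\epsilon}),\quad \widehat r_1(x)=o_P(h^{2-\epsilon}),\quad \widehat r_2(x)=-\frac13\int_0^1g''\{x(u)\}\,du+o_P(h^{1-\epsilon}).$$

## 5. Further comments

Under our assumptions, the fit in the distance does estimate derivatives of $r$. The limits are Cesàro traces of even order, and they do not contain the gradient. Raising the degree removes the corresponding terms of (1) from the bias of $\widehat r_0$ and leaves an error $o_P(h^\sigma)$. With the bandwidth of Theorem 1, this is $o_P\{(\log n)^{-(a+\nu)/2}\}$.

These statements concern a fixed operator at almost every curve. They are not uniform over smoothness classes, and so they do not conflict with minimax lower bounds. The rates are logarithmic, and we make no claim about finite samples. Non-Gaussian designs, dependent curves and exponentially decaying eigenvalues are not covered.

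## Appendix

Write $x_l=\langle x,e_l\rangle=\sqrt{\lambda_l}(\theta_l+\sqrt\tau\eta_l)$, where $\theta\in\ell^2$ and the $\eta_l$ are independent standard normal variables. The symbol $\mathrm E$ refers to $X$ with $x$ fixed, and $\mathrm E_\mu$ refers to $x$. Put
$$Z=X-x,\qquad T=\|Z\|,\qquad U=T^2/2,\qquad b=(a+\nu)/2\in[a/2,\,a-1/2).$$

For $z\in\mathbb C\setminus(-\infty,0]$, let $A_l=(1+z\lambda_l)^{-1}$ and $N=|z|^{1/a}$. Estimates in $z$ are for $|z|\ge1$, and are uniform in each sector $|\arg z|\le\vartheta<\pi$. By (H1),
$$|A_l|\asymp\min\{1,(l/N)^a\},\qquad|\lambda_lA_l|\asymp\max(l,N)^{-a},\qquad\sum_l|\lambda_lA_l|\asymp N^{1-a}.\tag{2}$$
Note that $N^{(1-a)\sigma/2}=N^{-b}$.

For $\operatorname{Re}z>0$ we have $\mathrm Ee^{-zU}=L(z)=e^{-\Psi(z)}$, where
$$\Psi(z)=\frac12\sum_l\{\log(1+z\lambda_l)+zx_l^2A_l\}$$
is holomorphic in the slit plane. For $s>0$, let $\mathrm P_s$ be the law with density $e^{-sU}/L(s)$, and let $\mathrm E_s$ be its expectation. Under $\mathrm P_s$, $Z$ is distributed as $V_s$, where
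$$V_z=\sum_l(\lambda_lA_l)^{1/2}\xi_le_l-A_zx,\qquad A_zx=\sum_lA_lx_le_l.$$

By (H2), $\|e_l\|_{\mathbb B}\le C$. By the equivalence of Gaussian moments, (H2) extends to all moments and to all $c\in\ell^2$. Multiplying the Gaussian series by $\sum_l\theta_l\xi_l$ and averaging gives
$$\Big\|\sum_lc_l\theta_le_l\Big\|_{\mathbb B}\le C\|c\|_2\|\theta\|_2\quad\text{for all }c,\theta\in\ell^2.$$
It follows that $A_zx=x-z\sum_l\lambda_lA_lx_le_l$ is holomorphic with values in the complexification of $\mathbb B$. It also follows that $\|A_zx\|_{\mathbb B}$ and $\|V_z\|_{\mathbb B}$ are $O(N^{(1-a)/2})$ in every $L^q$ of $(\xi,\eta)$.

We use the following principle. Let $\Phi$ be a holomorphic function of $z$ that depends on $x$. If
$$\iint N^{2\beta}\,\mathrm E_\mu\|\Phi(z)\|^2\,|z|^{-2}\,d(\operatorname{Re}z)\,d(\operatorname{Im}z)<\infty\tag{3}$$
over the part $|z|\ge1$ of each sector, then $\Phi(z)=o(N^{-\beta})$ for almost every $x$. Indeed, the integral without $\mathrm E_\mu$ is almost surely finite. By subharmonicity, $\|\Phi(z)\|^2$ is at most its mean over a disc of radius $\epsilon|z|$ around $z$.

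**Lemma 1.** *Let $\alpha_k=\sum_l\lambda_lA_l^k$ and $\Lambda=c_0^{1/a}(\pi/a)/\sin(\pi/a)$. Then*
$$\alpha_1=\Lambda z^{1/a-1}+O(N^{1/2-a}),\qquad\alpha_2=\alpha_1/a+O(N^{1/2-a}).$$
*For almost every $x$, every integer $k\ge1$ and every $\epsilon>0$,*
$$2\Psi'=\alpha_1+\tau\alpha_2+o(N^{-b}),\quad (-1)^k\frac{L^{(k)}}L=(\Psi')^k\{1+O(N^{-1})\},\quad\|A_zx\|_{\mathbb B}=O(N^{(1-a)/2+\epsilon}).$$

**Proof.** Replacing $\lambda_l$ by $c_0l^{-a}$ changes $\alpha_1$ by $O(\sum_l|A_l|^2l^{-a-1/2})=O(N^{1/2-a})$. Replacing the resulting sum by
$$\int_0^\infty\frac{c_0\,du}{u^a+c_0z}=\Lambda z^{1/a-1}$$
costs $O(N^{-a})$. The estimate for $\alpha_2=(z\alpha_1)'$ follows from Cauchy's formula.

Next,
$$2\Psi'-\alpha_1-\tau\alpha_2=\sum_l\lambda_lA_l^2\{\theta_l^2+2\sqrt\tau\,\theta_l\eta_l+\tau(\eta_l^2-1)\}.$$
By (2), this has second moment $O(N^{1-2a})$, so (3) applies with $\beta=b$. Consequently $|\Psi'|\asymp N/|z|$ and $\Psi^{(i)}=O(N|z|^{-i})$.

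The difference $(-1)^kL^{(k)}/L-(\Psi')^k$ is a sum of products of fewer than $k$ derivatives of $\Psi$, of total order $k$. This gives the second assertion. The last one follows from (3). □

Let
$$P=\sum_{k=0}^\ell\frac1{k!}D^kr(x)[Z^k],\qquad \mathcal T(t)=\sum_{0\le k\le\sigma/2}\frac{(\kappa t^2/2)^k}{k!}\Delta_L^kr(x).$$

**Lemma 2.** *For almost every $x$, there is a function $\Gamma$, holomorphic in the slit plane, such that $\Gamma(z)=o(N^{-b})$ and*
$$\mathrm E[\{P-\mathcal T(T)\}e^{-zU}]=L(z)\Gamma(z)\qquad(\operatorname{Re}z>0).$$

**Proof.** For a smooth function $\phi$, put $W_k[\phi]=\mathrm E_\xi D^k\phi(x)[V_z^k]$, which is holomorphic in $z$. For real $z>0$ we have $\mathrm E(Pe^{-zU})=L(z)\sum_{k\le\ell}W_k[r]/k!$. By analytic continuation, this holds for $\operatorname{Re}z>0$.

*Step 1: a recursion.* Define the commuting operators
$$\mathcal D_1=\sum_l\lambda_lA_l(1+\tau A_l)\partial_l^2,\qquad\mathcal D_2=\tau\sum_l\lambda_lA_l\partial_l^2.$$
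Each uses two derivatives and multiplies the bounds in (H3) by $O(N^{1-a})$.

Let $v=\mathrm E_\xi D^{k-1}\nabla\phi(x)[V_z^{k-1}]$, an element of the complexification of $H$ with coordinates $v_l=W_{k-1}[\partial_l\phi]$. Expand one factor $V_z$ in $W_k[\phi]$ and integrate by parts in $\xi$. This gives
$$W_k[\phi]=(k-1)\sum_l\lambda_lA_lW_{k-2}[\partial_l^2\phi]-\sum_lA_lx_lv_l.$$
Regarding $v_l$ as a function of $x$, we have
$$\partial_lv_l=W_{k-1}[\partial_l^2\phi]-(k-1)A_lW_{k-2}[\partial_l^2\phi].$$
Therefore
$$W_k[\phi]=(k-1)W_{k-2}[\mathcal D_1\phi]-W_{k-1}[\mathcal D_2\phi]-R_k[\phi],\tag{4}$$
where
$$R_k[\phi]=\sum_lA_l(x_lv_l-\tau\lambda_l\partial_lv_l).$$

Without its last term, (4) is the Hermite recursion with generating function $\exp(t^2\mathcal D_1/2-t\mathcal D_2)$. Iterating it yields
$$\sum_{k\le\ell}\frac{W_k[r]}{k!}=\sum_{2i+i'\le\ell}\frac{(\mathcal D_1/2)^i(-\mathcal D_2)^{i'}}{i!\,i'!}\,r(x)+\Phi(z).\tag{5}$$
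Here $\Phi$ is holomorphic. It is a fixed linear combination of terms $R_k[\phi]$, in which $\phi$ is $r$ or a product of the operators $\mathcal D_1,\mathcal D_2$ applied to $r$. At most $2\ell$ derivatives of $r$ occur.

*Step 2: the remainder.* With $u_l=\sqrt{\lambda_l}A_lv_l$,
$$R_k[\phi]=\sum_l\theta_lu_l+\sqrt\tau\sum_l\Big(\eta_lu_l-\frac{\partial u_l}{\partial\eta_l}\Big).$$
The second sum is a Gaussian divergence. For a finite number of terms, its second moment equals
$$\mathrm E_\mu\sum_l|u_l|^2+\mathrm E_\mu\sum_{l,l'}\frac{\partial u_l}{\partial\eta_{l'}}\,\overline{\frac{\partial u_{l'}}{\partial\eta_l}};$$
see [15, Section 1.3]. The double sum equals $\tau\sum_{l,l'}\lambda_l\lambda_{l'}A_l\overline{A_{l'}}\,\partial_{l'}v_l\,\overline{\partial_lv_{l'}}$. By symmetry and (2), its modulus is at most
$$\tau\sum_{l,l'}|\lambda_lA_l|\,|\lambda_{l'}A_{l'}|\,|\partial_{l'}v_l|^2\le CN^{-a}\sum_{l'}|\lambda_{l'}A_{l'}|\,\|\partial_{l'}v\|^2.$$
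By (H3), $\mathrm E_\mu\|\partial_{l'}v\|^2\le C$. Fatou's lemma and the Cauchy–Schwarz inequality now give
$$\mathrm E_\mu|R_k[\phi]|^2\le C\sum_l\lambda_l|A_l|^2\,\mathrm E_\mu|v_l|^2+CN^{1-2a}.$$

If $k\ge2$, or if $\phi$ contains one of the operators, then $\mathrm E_\mu\|v\|^2=O(N^{1-a})$. The right-hand side is then $O(N^{1-2a})$. In the only other case, $v_l=\partial_lr$. Hence
$$\mathrm E_\mu|\Phi|^2\le C\sum_l\lambda_l|A_l|^2\,\mathrm E_\mu(\partial_lr)^2+CN^{1-2a}.$$
Since $0<b<a$,
$$\lambda_l\int_1^\infty N^{2b}\min\{1,(l/N)^{2a}\}\frac{dN}N\le Cl^{2b-a}=Cl^\nu.$$
Thus (H4) and $b<a-1/2$ imply (3), and $\Phi=o(N^{-b})$ almost surely.

*Step 3: the main terms.* A product of $k$ of the operators, applied to $r$, is $O(N^{k(1-a)})$ at $x$. This is $o(N^{-b})$ when $k>\sigma/2$. Since $\ell>\sigma$, all products with $k\le\sigma/2$ are present in (5).

Fix such a $k\ge1$, and let $c^{(1)},\dots,c^{(k)}$ be the coefficient sequences of the operators in the product. Let $S(J)$ be the multiple sum in (H5), before normalization. Summation by parts writes the product as
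$$\sum_{J_1,\dots,J_k}S(J)\prod_i\big(c^{(i)}_{J_i}-c^{(i)}_{J_i+1}\big).$$

Each $c_l$ is a linear combination of $(w+z)^{-1}$ and $w(w+z)^{-2}$, evaluated along the nondecreasing sequence $w=1/\lambda_l$. Hence $\sum_{J\ge l}|c_J-c_{J+1}|\le C\max(l,N)^{-a}$, and so
$$\sum_J|c_J-c_{J+1}|\,J^q\le CN^{q-a}\qquad(0<q\le1).$$
Any fixed number of terms contributes only $O(N^{-a})$ to this sum.

Put $\delta_k=b-k(a-1)\in[0,1/2)$. By (H5) and the bound $|S(J)|\le CJ_1\cdots J_k$,
$$|S(J)-\Delta_L^kr(x)J_1\cdots J_k|\le J_1\cdots J_k\sum_i\epsilon(J_i)J_i^{-\delta_k},$$
where $\epsilon(\cdot)$ is bounded and tends to zero. The product therefore equals
$$\Delta_L^kr(x)\prod_i\sum_lc_l^{(i)}+o(N^{k(1-a)-\delta_k}),$$
and the error is $o(N^{-b})$.

The coefficients of $\mathcal D_1/2-\mathcal D_2$ sum to $(\alpha_1+\tau\alpha_2)/2-\tau\alpha_1$. By Lemma 1, this is $\kappa\Psi'+o(N^{-b})$. So (5) equals
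$$\sum_{k\le\sigma/2}\frac{(\kappa\Psi')^k}{k!}\Delta_L^kr(x)+o(N^{-b}).$$
By Lemma 1 again, $\mathrm E\{\mathcal T(T)e^{-zU}\}/L(z)$ extends to the slit plane with the same expansion. Subtracting the two proves the lemma. □

For small $h$, let $s$ solve $\Psi'(s)=h^2/2$, and put $M=sh^2/2$. By Lemma 1, $M\asymp s^{1/a}$, and $M\sim c_1h^{-2/(a-1)}$ for a nonrandom constant $c_1>0$.

**Lemma 3.** *For almost every $x$, the following statements hold.*

*(i) The function $m(t)=\mathrm E(P\mid T=t)$ has a version that is smooth for small $t>0$. For every $i\ge0$, $t^i(m-\mathcal T)^{(i)}(t)=o(t^\sigma)$ as $t\to0$.*

*(ii) Given $T\le h$, the variable $S=M(1-T/h)$ converges in law, with all its moments, to an exponential variable as $h\to0$.*

*(iii) The conditional law of $X$ given $T\le h$ has density at most $CM^{1/2}$ with respect to $\mathrm P_s$. Moreover, $\log F(h)\sim-(a-1)M$.*

**Proof.** Put $u_0=h^2/2$ and $\psi(w)=\Psi(sw)/M$. By Lemma 1, $\psi(w)=aw^{1/a}\{1+o(1)\}$ as $s\to\infty$, uniformly for $|w|\ge1/2$ in each sector. Also $\psi'(1)=1$.

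Fix $\vartheta\in(\pi/2,\pi)$ with $\vartheta<a\pi/2$. Then $\operatorname{Re}\psi(w)\ge c|w|^{1/a}$ for $|\arg w|\le\vartheta$ and $|w|\ge1/2$. By Laplace inversion and Lemma 2, the signed measure $\mathrm E\{P-\mathcal T(T);\,U\in du\}$ has a density $f_\Gamma$ given by
$$f_\Gamma(u_0v)=\frac s{2\pi\mathrm i}\int\Gamma(sw)\,e^{M\{vw-\psi(w)\}}\,dw,\tag{6}$$
where the integral is along $\operatorname{Re}w=1$. The density $f$ of $U$ is given by the same formula with $\Gamma=1$.

Keep the part $|\operatorname{Im}w|\le y_1$ of this line, and replace the rest by the rays $1\pm\mathrm iy_1+te^{\pm\mathrm i\vartheta}$, $t\ge0$. For small $\delta$, (6) then extends holomorphically to $|v-1|\le\delta$, because $\operatorname{Re}(vw)\le1+\delta(1+y_1)$ on the rays.

The limiting phase $\chi(w)=w-aw^{1/a}$ satisfies $\chi(1)=1-a$, $\chi'(1)=0$ and $\chi''(1)=1-1/a>0$. Moreover, $\operatorname{Re}\chi(1+\mathrm iy)$ is strictly decreasing in $|y|$. Choose $y_1$ large, then $y_0$ small, and then $\delta$ small. For large $s$ and $|v-1|\le\delta$, we obtain
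$$\operatorname{Re}\{vw-\psi(w)\}\le1-a-c|w|^{1/a}$$
on the contour outside the segment $|\operatorname{Im}w|\le y_0$. Here $c>0$ does not decrease when $\delta$ is reduced.

By Rouché's theorem, $\psi'(w)=v$ has a unique solution $w_v$ near $1$, and $|w_v-1|\le C|v-1|$. Replace the central segment by $\{w_v+\mathrm iy:|y|\le y_0\}$ and two short connecting segments. For small $\delta$, the last bound persists on the connecting segments, with $c/2$ in place of $c$. We may also assume that $\chi_v=vw_v-\psi(w_v)$ has real part at least $1-a-c/4$.

On the new central segment, the phase is $\chi_v+\psi''(w_v)y^2/2+O(|y|^3)$, and its real part is at most $\operatorname{Re}\chi_v-c'y^2$. Laplace's method therefore gives, uniformly for $|v-1|\le\delta$,
$$f(u_0v)=\frac{s\,e^{M\chi_v}\{1+o(1)\}}{\{-2\pi M\psi''(w_v)\}^{1/2}},\qquad |f_\Gamma(u_0v)|\le C|f(u_0v)|\sup_{|w|\ge1/2,\ |\arg w|\le\vartheta}|\Gamma(sw)|.\tag{7}$$
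Hence $f_\Gamma/f$ is holomorphic in $|u-u_0|<\delta u_0$, where it is $o(s^{-b/a})=o(h^\sigma)$. Cauchy's estimates give (i).

At $v=1$, (7) reads $f(u_0)\asymp se^ML(s)M^{-1/2}$. At $v=1-y/M$, it gives $f(u_0-y/s)/f(u_0)\to e^{-y}$ for each fixed $y$.

On the original vertical line, $\operatorname{Re}\{\psi(1+\mathrm iy)-\psi(1)\}\ge c\min(y^2,|y|^{1/a})$. Thus $f(u)\le Cse^{su}L(s)M^{-1/2}$ for all $u$, and so $f(u_0-y/s)\le Ce^{-y}f(u_0)$.

By dominated convergence, given $T\le h$, the variable $s(u_0-U)=S(1+T/h)$ tends to a standard exponential variable with all its moments. This proves (ii). We also get $F(h)\asymp e^ML(s)M^{-1/2}$. Since $\Psi(s)\sim aM$, and the density in (iii) is $\mathbf 1_{\{U\le u_0\}}e^{sU}L(s)/F(h)$, (iii) follows. □

Let $\mathcal E=t\,d/dt$ and $\sigma_0=\min(2,\sigma)$.

**Lemma 4.** *For almost every $x$ and every admissible bandwidth sequence,*
$$h^j\,\widehat r_j(x)=\{q_j(\mathcal E)m\}(h)+O_P(h^{\sigma_0+2/(a-1)}).$$

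**Proof.** Let $n_h$ be the number of curves in the ball $T\le h$. Then $n_h/\{nF(h)\}\to1$ in probability. Given $n_h$, these curves form, up to their order, an independent sample from the conditional law. All sums below are over these curves.

Write the fit in the basis $\mathbf S=(1,S,\dots,S^p)^\top$, with the rescaled weights $w=M^\omega K(T/h)\asymp S^\omega$. By Lemma 3(ii) and Chebyshev's inequality, the matrix $n_h^{-1}\sum_iw_i\mathbf S_i\mathbf S_i^\top$ has an inverse that is $O_P(1)$. The point $t=0$ corresponds to $S=M$. Hence a response vector $(y_i)$ contributes to $h^j\widehat r_j(x)$ at most
$$O_P(M^p)\,\Big\|n_h^{-1}\sum_iw_i\mathbf S_iy_i\Big\|.\tag{8}$$

Let $\pi_h$ be the Taylor polynomial of degree $p$ of $m$ at $h$. We decompose
$$Y_i=\pi_h(T_i)+(m-\pi_h)(T_i)+\{r(X_i)-P_i\}+\{P_i-m(T_i)\}+\varepsilon_i$$
and treat the five terms in turn.

The first term is reproduced exactly and contributes $h^j\pi_h^{(j)}(0)$. This is a linear combination of $h^im^{(i)}(h)$, $i\le p$, with constant coefficients. It is therefore a polynomial of degree at most $p$ in $\mathcal E$, applied to $m$ at $h$. Testing on $1,t,\dots,t^p$ shows that the polynomial is $q_j$.

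By Lemma 3(i), $m-r(x)$ and $t^im^{(i)}$, $i\ge1$, are $O(t^{\sigma_0})$. Considering $T\ge h/2$ and $T<h/2$ separately, we get $|(m-\pi_h)(T)|\le Ch^{\sigma_0}(S/M)^{p+1}$. By (8), the second term contributes $O_P(h^{\sigma_0}/M)$.

For the third term, (H3), Lemma 1 and Lemma 3(iii) give, for small $\epsilon$,
$$[\mathrm E\{(r(X)-P)^2\mid T\le h\}]^{1/2}\le CM^{1/4}(hM^\epsilon)^{\ell+1}\le Ch^3M^{-p-1}.$$
The last step uses the choice of $\ell$. The contribution is $O_P(h^3/M)$.

The summands of the fourth term are independent and centered given the distances. Their conditional variance given $T\le h$ is $O(M^{1/2})$. Since $0\le S\le M$, the contribution is $O_P(M^Cn_h^{-1/2})$.

Finally, for any set of $n_h$ indices, $\sum_{i,i'}|\rho(i-i')|\le Cn_h^{2-\gamma'}$ for some $\gamma'\in(0,1)$. This is the bound used in the proofs of Corollaries 3 and 4 of [1]. The errors thus contribute $O_P(M^Cn_h^{-\gamma'/2})$, whatever the order of the curves.

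By admissibility, the last two contributions are smaller than every power of $h$. □

**Proof of Theorem 1.** By Lemma 3(i), $q_j(\mathcal E)m=q_j(\mathcal E)\mathcal T+o(h^\sigma)$. Moreover, $q_j(\mathcal E)t^{2k}=q_j(2k)t^{2k}$. Since $\sigma<\sigma^*$, we have $\sigma_0+2/(a-1)>\sigma$, and Lemma 4 gives (1).

For $h=C(\log n)^{-(a-1)/2}$, Lemma 3(iii) gives
$$\log\{nF(h)\}=\{1-(a-1)c_1C^{-2/(a-1)}+o(1)\}\log n.$$
This proves admissibility for large $C$. □

**Proof of Corollaries 1 and 2.** For $2k\le p$, we have $q_j(2k)=j!$ if $2k=j$ and $q_j(2k)=0$ otherwise. The terms of (1) with $2k>p\ge j$ tend to zero, and there are none if $p\ge2\lfloor\sigma/2\rfloor$. Corollary 2 is the case $a=2$, $\nu=0$, in which $\sigma=2$. □

**Proof of Theorem 2.** Both operators considered below are polynomials of degree at most two, so $P=r(X)$.

We first record an elementary fact. Suppose that, for some constant $c$ and some noninteger $\sigma'>0$,
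$$q_j(\mathcal E)m(t)-ct^j=O(t^{\sigma'})\quad\text{as }t\to0.\tag{9}$$
Then $m$ is a polynomial plus $O(t^{\sigma'})$. Indeed, $y=m-ct^j/j!$ satisfies $q_j(\mathcal E)y=O(t^{\sigma'})$, and $q_j$ has distinct integer roots. Integrating $(t^{-i}y)'=t^{-i-1}(\mathcal E-i)y$ removes one factor $\mathcal E-i$ at a time. Each step adds a multiple of $t^i$ and preserves the order of the remainder. Since $j$ is not a root of $q_j$, the same argument works with $o(t^j)$ in place of $O(t^{\sigma'})$.

We also need to average expansions of $m$ under $\mathrm P_s$. By Lemma 1, $\mathrm E_sT^q\sim\{2\Psi'(s)\}^{q/2}$ for every $q>0$. The event $T>t_0$, for fixed $t_0>0$, contributes only $O(e^{-st_0^2/2+\Psi(s)})$. Expansions of $m$ at zero can therefore be averaged term by term.

*(i)* Take $r(y)=\sum_l\beta_ly_l$ with $\beta_l^2=l^{-1-\nu}\{\log(l+1)\}^{-2}$. Assumptions (H3)–(H5) hold, and $\mathcal T=r(x)$. It suffices to consider $\sigma'<\sigma_0+2/(a-1)$ such that $(\sigma,\sigma']$ contains no integer.

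If (9) holds, the fact above and Lemma 3(i) give $m(t)=r(x)+O(t^{\sigma'})$. Averaging under $\mathrm P_s$, we obtain, for some $\epsilon>0$,
$$\sum_l\beta_lA_lx_l=O(N^{-b-\epsilon})\quad\text{as }z=s\to\infty.$$
Under $\mu$, the left-hand side is Gaussian with variance
$$\tau\sum_l\beta_l^2\lambda_lA_l^2\ge cN^{-2b}(\log N)^{-2}.$$
So, for fixed $C$ and $\epsilon$, the probability that its modulus is at most $CN^{-b-\epsilon}$ tends to zero. Taking a countable union over $C$ and $\epsilon$, we find a null set outside which (9) fails for all $j$, $c$ and $\sigma'$.

For $x$ outside this set, choose a sequence $t\to0$ along which $t^{-\sigma'}|q_j(\mathcal E)m(t)-ct^j|\to\infty$. Let $h_n$ run through this sequence slowly enough to be admissible. Lemma 4 gives the assertion. When $j>\sigma$, take $c=0$ and $\sigma'<j$.

*(ii)* Here $\partial_lr=2x_l$, so (H4) holds for every $\nu<a-1$. Also $\Delta_Lr=2$, and the higher iterates vanish. By Lemma 3(i), almost surely $m(t)=r(x)+\kappa t^2+o(t^\sigma)$ for every $\sigma\in[2,\sigma^*)$. By Corollary 1, $\widehat r_j(x)$ converges when $j<\sigma^*$.

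Suppose that (9) holds for some $\sigma'>\sigma^*$, or that $j=\sigma^*$ and $t^{-j}q_j(\mathcal E)m(t)$ has a finite limit. In either case, for some constant $c'$,
$$m(t)=r(x)+\kappa t^2+c't^{\sigma^*}+o(t^{\sigma^*}).$$
Averaging under $\mathrm P_s$ shows that $N^{a-1/2}\Gamma(s)$ has a finite limit, where
$$\Gamma(s)=\mathrm E_s\{r(X)-r(x)-\kappa T^2\}=(1-\kappa)\alpha_1+\sum_l\frac{x_l^2}{\lambda_l}\,c_l,\qquad c_l=\lambda_l\{(1-\kappa)A_l^2-2A_l\}.$$

By (2), $\max_l|c_l|=O(N^{-a})$ and $\sum_lc_l^2\asymp N^{1-2a}$. For the lower bound, use the indices $l\le\epsilon N$, where $A_l$ is small. Each single term is negligible on the scale $N^{1/2-a}$.

By the zero–one law, convergence of $N^{a-1/2}\Gamma(s)$ with positive probability would therefore imply almost sure convergence to a constant. But by Lyapunov's theorem this variable, once centered, is asymptotically normal with variance bounded away from zero. Hence both suppositions fail almost surely.

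With $\sigma_0=2$, the remainder in Lemma 4 has exponent $2+2/(a-1)>\sigma^*$. We conclude as in (i). For $j=\sigma^*$, let $h_n$ run slowly through a sequence along which $t^{-j}q_j(\mathcal E)m(t)$ has no finite limit. □

**Proof of Corollary 3.** Take $\mathbb B=L^q[0,1]$ with $q=4\ell+2$. Since $|e_l|\le\sqrt2$, Fubini's theorem gives (H2). We have $\nabla r(y)=g'(y)$ and
$$D^k\nabla r(y)[v_1,\dots,v_k]=g^{(k+1)}(y)\,v_1\cdots v_k.$$
Taylor's formula and Hölder's inequality then give (H3).

The normalized sum in (H5) equals $\int_0^1g^{(2k)}(x)\prod_i\phi_{J_i}$, where $\phi_J=J^{-1}\sum_{l\le J}e_l^2\le2$. For design a),
$$\phi_J(u)=1-\frac{\sin(2J\pi u)}{2J\sin\pi u},$$
and for design b), $\phi_J=1+O(1/J)$. In both cases $\|\phi_J-1\|_{L^1}=O(J^{-1}\log J)$, which gives (H5).

It remains to check (H4). For design a), put $\omega_l=(l-1/2)\pi$. Integration by parts gives
$$\partial_lr(x)=\frac{\sqrt2}{\omega_l}\Big[g'(0)+\int_0^1\cos(\omega_lu)\,dg'\{x(u)\}\Big].$$
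By Itô's formula, $\mathrm E_\mu(\partial_lr)^2=O(l^{-2})$. So (H4) holds for $\nu<1$.

For design b), the correlation function $\varrho$ of $x$ is the characteristic function of a probability $\Pi$ on $\mathbb Z$. This probability has a finite moment of order $\nu$ whenever $\nu<a-1$. Expand $g'\{x(0)\}$ in orthonormal Hermite polynomials, with coefficients $\gamma_k$. These decrease faster than any power of $k$, because the derivatives of $g$ are bounded.

We have $\mathrm E_\mu\,g'\{x(u)\}g'\{x(0)\}=\sum_k\gamma_k^2\varrho(u)^k$. Hence the expected squared Fourier coefficients of $g'(x)$ form the measure $\sum_k\gamma_k^2\,\Pi^{*k}$. The moment of order $\nu$ of $\Pi^{*k}$ is $O(k^{\max(1,\nu)})$, so (H4) holds.

The limits now follow from Corollary 1, with $\nu$ close to $a-1$. □
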